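# An Apportionment Lower Bound for the Low-Rank Mechanism under ε-Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank mechanism (LRM) answers a batch of linear queries by factoring the workload as $W=BL$ and adding Laplace noise to the intermediate queries $L$. Choosing the factors is a nonconvex problem, and the known singular value bounds do not determine how much can be gained by solving it. We prove a lower bound on the error of every exact decomposition of every workload, which strengthens the SVD bound of Li and Miklau.

Let $W$ have $n$ columns and nonzero singular values $\lambda_1\ge\dots\ge\lambda_s$. When $n\ge\sum_i\lambda_i/\lambda_s$, our bound is $(2/\epsilon^2)\min\sum_i\lambda_i^2/n_i$, the minimum being over positive integers $n_i$ that sum to $n$. For every such spectrum, some workload attains it.

For workloads of full column rank, we obtain a sharp threshold that does not depend on the dimension. If the condition number $\kappa$ is at most $1+\sqrt2$, no decomposition improves on adding noise directly to the data. For large $\kappa$, the greatest possible improvement on such workloads is a factor $(1+o(1))\kappa/8$.

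## 1. Introduction

Differential privacy [Dwork et al. 2006] protects individual records by perturbing the statistics computed from them. When several linear queries arrive together, it often pays to measure a different set of queries and recombine the answers. The low-rank mechanism of Yuan et al. [2015] searches for such a set numerically. Its natural competitor is *noise on data* (NOD), which perturbs each unit count and needs no search.

Two small batches show that the value of the search is hard to predict. Consider first
$$q_1=3x_1+x_2,\qquad q_2=x_2 .$$
NOD has expected squared error $22/\epsilon^2$. The queries $q_1'=x_1+x_2/6$ and $q_2'=5x_2/6$ also have sensitivity 1, and
$$q_1=3q_1'+\tfrac35q_2',\qquad q_2=\tfrac65q_2' .$$
Measuring them lowers the error to $21.6/\epsilon^2$.

Next consider the batch that asks for four regional counts and their total. NOD has error $16/\epsilon^2$. The queries are linearly dependent, and the SVD bound leaves room for an error of about $13.7/\epsilon^2$. Nevertheless, our results show that NOD is optimal, however many intermediate queries are allowed. The condition numbers of the two batches are about $3.37$ and $2.24$.

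Yuan et al. study this issue in their Appendix B. They compare upper and lower bounds expressed through the singular values, and obtain a gap of $O(\kappa^2n/s)$ for a workload with $n$ unit counts, rank $s$ and condition number $\kappa$. From this they suggest that NOD may suffice as $s\to n$ and $\kappa\to1$. We ask how far such an analysis of LRM can be taken. All our results concern exact decompositions and total squared error.

1. **A lower bound for all workloads** (Theorem 4.4). It depends only on $n$ and the singular values. It is strictly larger than the SVD bound unless every number $n\lambda_i/\sum_j\lambda_j$ is an integer.

2. **The best possible bound when $n\ge\sum_i\lambda_i/\lambda_s$** (Theorem 4.5). This range includes all workloads with $n\ge\kappa s$. In it, the least error compatible with a given spectrum is found by apportioning the $n$ unit counts among the singular values, using the Huntington–Hill rule for seats in a legislature.

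3. **A sharp threshold for full column rank** (Theorem 5.1). NOD is optimal for all workloads with a given spectrum if and only if $\kappa\le1+\sqrt2$.

4. **The largest gain for full column rank** (Theorem 5.2). As $\kappa\to\infty$, the best factor by which LRM can improve on NOD is $(1+o(1))\kappa/8$.

The first three results come from one inequality. It says that a matrix of $\mathcal L_1$ sensitivity 1 must give up some of its Frobenius norm to have squared singular values that are not integers. Matrices of $\mathcal L_2$ sensitivity 1 face no such restriction.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 proves the lower bound and its tightness. Section 5 compares LRM with NOD. Section 6 shows that local minima can be far from optimal even when $\kappa=1$, and Section 7 concludes.

## 2. Related Work

Section 2.1 covers methods for choosing a decomposition. Section 2.2 covers lower bounds, which are closest to this work.

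### 2.1 Matrix Mechanism and Low-Rank Mechanism

Li et al. [2010] introduce the matrix mechanism, which answers a workload through a strategy matrix. Yuan et al. [2015] formulate the choice of strategy as a factorization problem and apply an augmented Lagrangian method. Under $(\epsilon,\delta)$-differential privacy, the problem has a convex reformulation [Yuan et al. 2016]. Under $\epsilon$-differential privacy, later methods still rely on local numerical search [McKenna et al. 2018; Arkhipov and Kalinin 2026], which does not certify optimality.

### 2.2 Error Lower Bounds

Hardt and Talwar [2010] give volume lower bounds for all $\epsilon$-differentially private mechanisms. Yuan et al. [2015] derive from them a bound involving the geometric mean of the singular values. These bounds cover more mechanisms than ours, but hold only up to unspecified constants. For the identity workload, Koufogiannis et al. [2015] prove that Laplace noise is exactly optimal under a Lipschitz form of privacy.

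The closest result is the SVD bound $(\sum_i\lambda_i)^2/n$ of Li and Miklau [2013]. They show that it is tight for certain workloads under Gaussian noise. They also observe that it remains valid under Laplace noise, while their tightness analysis does not carry over. To our knowledge, it has remained the best lower bound for LRM that depends only on $n$ and the singular values.

More is known for particular workloads. Arkhipov and Kalinin [2026] prove that NOD is optimal for the $2\times2$ prefix-sum matrix. Bhowmik and Hasan [2026] determine the order of the optimal factorization error for prefix sums of any length. Such results use more than the spectrum, and complement ours.

## 3. Preliminaries

A workload is a nonzero matrix $W\in\mathbb R^{m\times n}$, applied to a vector $D$ of $n$ unit counts. Table I lists our notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $s$ | rank of $W$ |
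| $\lambda_1\ge\dots\ge\lambda_s>0$ | the spectrum $\lambda$, i.e., the nonzero singular values of $W$ |
| $\kappa(W)$ | condition number $\lambda_1/\lambda_s$ |
| $r$ | number of rows of $L$ |
| $\ell_1,\dots,\ell_n$ | columns of $L$ |
| $\mu_1\ge\mu_2\ge\cdots$ | eigenvalues of $LL^T$ |
| $\Delta(L)$ | $\mathcal L_1$ sensitivity $\max_j\lVert\ell_j\rVert_1$ |
| $\Phi(B)$ | scale $\lVert B\rVert_F^2$ |
| $c$ | the constant $2-\sqrt2=\sqrt2/(1+\sqrt2)$ |

### 3.1 Workload Decomposition

Given $W=BL$, LRM releases $B(LD+Z)$, where $Z$ has independent Laplace entries of scale $\Delta(L)/\epsilon$. The expected squared error is $2\Phi(B)\Delta(L)^2/\epsilon^2$. After rescaling the factors, the search for a decomposition becomes
$$\min_{B,L}\ \Phi(B)\quad\text{s.t.}\quad W=BL,\quad\Delta(L)\le1. \tag{1}$$

Let $\mathrm{opt}(W)$ be the infimum of Program (1) over all $r$. The best error of LRM is then $2\,\mathrm{opt}(W)/\epsilon^2$. NOD is the feasible point $(W,I)$, with scale $\|W\|_F^2$.

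### 3.2 Bounds in Terms of Singular Values

For $n\ge s$, let $\mathcal S(\lambda,n)$ be the infimum of $\mathrm{opt}(W)$ over workloads with $n$ columns and spectrum $\lambda$. This is the strongest lower bound that can be stated in terms of $\lambda$ and $n$. The following standard reduction also underlies the SVD bound.

**Lemma 3.1.** *If $W=BL$, then $\mu_s>0$ and $\Phi(B)\ge\sum_{i\le s}\lambda_i^2/\mu_i$. Conversely, for every $\lambda$ and every $L$ of rank at least $s$, there is a decomposition $W=BL$ of a workload with spectrum $\lambda$ for which equality holds.*

*Proof.* Write the SVD of $L$ as $\sum_k\sqrt{\mu_k}\,u_kv_k^T$, keeping the nonzero terms. There are at least $s$ of them. Since $Bu_k=Wv_k/\sqrt{\mu_k}$,
$$\Phi(B)\ge\sum_k\|Wv_k\|_2^2/\mu_k .$$
The numbers $\|Wv_k\|_2^2$ sum to $\sum_i\lambda_i^2$. By Ky Fan's principle, their partial sums are at most those of the $\lambda_i^2$. As $1/\mu_k$ is nondecreasing, summation by parts gives the inequality.

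For the converse, take $B=\sum_{i\le s}\lambda_i\mu_i^{-1/2}e_iu_i^T$. ∎

The SVD bound follows from Lemma 3.1, the Cauchy–Schwarz inequality and the constraint $\sum_i\mu_i\le n$. For $\mathcal L_2$ sensitivity there is no further constraint, because by the Schur–Horn theorem any $n$ nonnegative numbers with sum $n$ are the eigenvalues of a Gram matrix of $n$ unit vectors. So under Gaussian noise the SVD bound is already the best spectral bound.

## 4. The Apportionment Bound

Section 4.1 strengthens the constraint $\sum_i\mu_i\le n$ for $\mathcal L_1$ sensitivity. Section 4.2 derives the error bound, and Section 4.3 studies its tightness.

### 4.1 An Inequality for Intermediate Queries

Let
$$t_0=\frac{2c^2}{1+c^2}\approx0.511,\qquad \beta=\frac{(1+c^2)^2}{4c^2}\approx1.314 .$$
Define $\varphi$ on $[0,\infty)$ by
$$
\varphi(t)=\begin{cases}
\beta t, & 0\le t\le t_0,\\
1+c^2-c^2/t, & t_0\le t\le1,\\
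2k+1-k(k+1)/t, & k\le t\le k+1,\quad k=1,2,\dots
\end{cases}
$$
The first piece is tangent to the second at $t_0$. The function is continuous and increasing. It satisfies $\varphi(t)\ge t$, with equality exactly at the integers.

**Theorem 4.1 (Cost of non-integer eigenvalues).** *Every real matrix $L$ with $n$ columns and $\Delta(L)\le1$ satisfies*
$$\sum_i\varphi(\mu_i)\le n .$$

The proof processes $LL^T=\sum_j\ell_j\ell_j^T$ one column at a time. A column of small Euclidean norm is deleted, and any other column is rounded to a coordinate vector. We write $\operatorname{tr}\varphi(A)$ for the sum of $\varphi$ over the eigenvalues of $A$.

**Lemma 4.2.** *Let $A$ be positive semidefinite, and let $\|\ell\|_1\le1$.*

*(i) If $\|\ell\|_2^2\le0.69$, then $\operatorname{tr}\varphi(A+\ell\ell^T)\le\operatorname{tr}\varphi(A)+1$.*

*(ii) If $\|\ell\|_2^2>0.69$, then $\operatorname{tr}\varphi(A+\ell\ell^T)\le\operatorname{tr}\varphi(A+ee^T)$, where $e$ is the coordinate vector at which $\ell$ is largest in absolute value.*

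*Proof.* We use the finite-dimensional form of Krein's spectral shift formula. Let $M$ be positive semidefinite, $u$ a unit vector, and $x\ge0$. The eigenvalues of $M$ and $M+xuu^T$ interlace. Hence the intervals between corresponding eigenvalues have disjoint interiors, and their total length is $x$. It follows that
$$\operatorname{tr}\varphi(M+xuu^T)-\operatorname{tr}\varphi(M)=\int_U\varphi'(t)\,dt\quad\text{for some }U\subset[0,\infty)\text{ of measure }x. \tag{2}$$

The derivative $\varphi'$ equals $\min\{\beta,c^2/t^2\}$ on $(0,1)$ and $k(k+1)/t^2$ on $(k,k+1)$. In particular, $0<\varphi'\le2$.

(i) The derivative exceeds $4/3$ only on parts of $(1,2)$ and $(2,3)$. Integrating there,
$$\int_0^\infty\bigl(\varphi'-\tfrac43\bigr)_+=\bigl(\sqrt2-\sqrt{4/3}\bigr)^2+\bigl(\sqrt3-\sqrt{8/3}\bigr)^2<0.068+0.010 .$$
By (2), adding $\ell\ell^T$ raises $\operatorname{tr}\varphi$ by at most $\frac43(0.69)+0.078<1$.

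(ii) Put
$$a=\|\ell\|_\infty,\qquad \tau=\sqrt{\|\ell\|_2^2-a^2},\qquad d=1-\|\ell\|_2^2 .$$
If $\tau=0$, then $\ell\ell^T=a^2ee^T$, and the claim follows from (2). Assume $\tau>0$.

We have $a\ge\|\ell\|_2^2>0.69$ and $a+\tau\le\|\ell\|_1\le1$. Therefore $\tau<0.31$ and
$$2\tau(1-\tau)\le d<0.31, \tag{3}$$
which forces $\tau<0.2$.

On the plane spanned by $\ell$ and $e$, the matrix $\ell\ell^T-ee^T$ has trace $-d$ and determinant $-\tau^2$. It thus equals $xuu^T-yvv^T$, where $u,v$ are unit vectors and $x,y>0$ satisfy
$$y-x=d,\qquad xy=\tau^2 .$$
In particular, $y=d/2+\sqrt{d^2/4+\tau^2}<0.41$.

We next bound $x$ in terms of $y$. Let $\rho=\sqrt{y/x}\ge1$, so that $d=\tau(\rho-1/\rho)$ and $\tau=y/\rho$. Then (3) gives $\rho-1/\rho\ge2-2y/\rho$, that is, $(\rho-1)^2\ge2-2y$. Hence
$$x\le g(y),\qquad\text{where}\quad g(y)=\frac{y}{\bigl(1+\sqrt{2-2y}\bigr)^2}. \tag{4}$$

To pass from $A+ee^T$ to $A+\ell\ell^T$, first add $xuu^T$ and then subtract $yvv^T$. All three matrices are positive semidefinite. By (2) and (4), the first step raises $\operatorname{tr}\varphi$ by at most $2g(y)$.

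For the second step, let $y_0=3-2\sqrt2$. On $(1-y_0,1)$, the derivative $\varphi'=c^2/t^2$ is decreasing and at most $1/2$. Everywhere else it is at least $1/2$. By (2), the second step lowers $\operatorname{tr}\varphi$ by at least
$$
J(y)=\begin{cases}
c^2y/(1-y), & y\le y_0,\\
(\sqrt2-1)^3+(y-y_0)/2, & y\ge y_0.
\end{cases}
$$
The two expressions agree at $y_0$.

It remains to show that $2g\le J$ on $[0,0.41]$. For $y\le y_0$, this follows from $c^2=2/(1+\sqrt2)^2$ and
$$1+\sqrt{2-2y}\ge(1+\sqrt2)\sqrt{1-y}.$$

On $[y_0,0.41]$, the function $J$ is affine. The function $g$ is convex, being a product of two nonnegative increasing convex functions. So it suffices to check the endpoints. We have just treated $y_0$, and
$$2g(0.41)<0.189<0.190<J(0.41).\qquad∎$$

*Proof of Theorem 4.1.* Apply Lemma 4.2 to each column in turn, taking $A$ to be the sum of the other current terms. Suppose that $h$ columns are deleted and $n-h$ are rounded. The final matrix $N$ is diagonal, with nonnegative integer entries that sum to $n-h$. Since $\varphi$ fixes the integers,
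$$\operatorname{tr}\varphi(LL^T)\le h+\operatorname{tr}\varphi(N)=n.\qquad∎$$

### 4.2 Error Lower Bound

We combine Lemma 3.1 and Theorem 4.1 through a Lagrange multiplier. For $z>0$, define
$$
H(z)=\begin{cases}
(c+1/c)\,z, & z\le c,\\
\min_{k\in\{1,2,\dots\}}\ (z^2/k+k), & z\ge c.
\end{cases}
$$

**Lemma 4.3.** *For all $z,t>0$, we have $z^2/t+\varphi(t)\ge H(z)$. If $c<z<\sqrt2$, equality holds only at $t=1$.*

*Proof.* First let $z\ge c$. On $[k,k+1]$ with $k\ge1$, the left side is affine in $1/t$, and its value at each integer $k$ is $z^2/k+k$. This proves the inequality for $t\ge1$.

For $t\le1$, concavity gives $\varphi(t)\ge1+c^2-c^2/t$. The left side is therefore at least
$$(z^2-c^2)/t+1+c^2\ge z^2+1 .$$
If $c<z<\sqrt2$, this inequality is strict for $t<1$, and $z^2/k+k>z^2+1$ for all $k\ge2$. This gives the equality case.

Now let $z<c$. For $t\le t_0$, we have $z^2/t+\beta t\ge2z\sqrt\beta=H(z)$. For $t\ge t_0$, the case $z=c$ gives
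$$\frac{z^2}t+\varphi(t)\ge1+c^2-\frac{c^2-z^2}{t_0}=\frac{1+c^2}2\Bigl(1+\frac{z^2}{c^2}\Bigr)\ge H(z).\qquad∎$$

**Theorem 4.4 (Error lower bound under $\epsilon$-differential privacy).** *For every workload $W$ and every $\theta>0$,*
$$\mathrm{opt}(W)\ge\theta^2\Bigl(\sum_{i=1}^sH(\lambda_i/\theta)-n\Bigr). \tag{5}$$

*Proof.* Let $(B,L)$ be feasible. By Lemmas 3.1 and 4.3,
$$\Phi(B)\ge\sum_{i\le s}\frac{\lambda_i^2}{\mu_i}\ge\theta^2\sum_{i\le s}\bigl(H(\lambda_i/\theta)-\varphi(\mu_i)\bigr).$$
Since $\varphi\ge0$, Theorem 4.1 gives $\sum_{i\le s}\varphi(\mu_i)\le n$. ∎

Observe that $H(z)\ge2z$, with equality only at the positive integers. Taking $\theta=\sum_i\lambda_i/n$ shows that (5) implies the SVD bound. It is strictly stronger unless every $\lambda_i/\theta$ is an integer.

### 4.3 Tightness

Define the *apportionment value*
$$\mathcal A(\lambda,n)=\min\Bigl\{\sum_{i=1}^s\frac{\lambda_i^2}{n_i}\ :\ n_i\in\{1,2,\dots\},\ \sum_in_i=n\Bigr\}.$$
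This is the objective minimized by the Huntington–Hill method when $n$ seats are divided among states with populations $\lambda_i$ [Huntington 1928; Balinski and Young 1982]. The divisor procedure in the next proof comes from that theory.

Let $\langle z\rangle$ be the least positive integer $k$ with $k(k+1)\ge z^2$, and put
$$n^*(\lambda)=\sum_{i=1}^s\langle c\lambda_i/\lambda_s\rangle .$$

**Theorem 4.5 (The best spectral bound).** *If $n\ge n^*(\lambda)$, then*
$$\mathcal S(\lambda,n)=\mathcal A(\lambda,n),$$
*and some workload attains this value with $r=s$. The hypothesis holds whenever $n\ge\sum_i\lambda_i/\lambda_s$. It also holds for every $n\ge s$ when $\lambda_1/\lambda_s\le1+\sqrt2$.*

*Proof.* For the upper bound, split the unit counts into disjoint groups of sizes $n_1,\dots,n_s$. Let row $i$ of $L$ sum group $i$, and let $B=\operatorname{diag}(\lambda_i/\sqrt{n_i})$. Then $\Delta(L)=1$, the workload $BL$ has spectrum $\lambda$, and $\Phi(B)=\sum_i\lambda_i^2/n_i$.

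For the lower bound, note that a positive integer $k$ minimizes $z^2/k+k$ exactly when
$$k(k-1)\le z^2\le k(k+1).$$
Start with $\theta=\lambda_s/c$ and $n_i=\langle\lambda_i/\theta\rangle$, so that $\sum_in_i=n^*(\lambda)$. Decrease $\theta$, and increase $n_i$ by one whenever $(\lambda_i/\theta)^2$ reaches $n_i(n_i+1)$. Handle ties one at a time, and stop when $\sum_in_i=n$.

At that point every $\lambda_i/\theta$ is at least $c$, and $n_i$ attains the minimum defining $H(\lambda_i/\theta)$. Thus (5) gives
$$\mathrm{opt}(W)\ge\sum_i\lambda_i^2/n_i\ge\mathcal A(\lambda,n).$$

Finally, $\langle c\rho\rangle=1$ for $1\le\rho\le1+\sqrt2$, and $\langle c\rho\rangle\le c\rho+1\le\rho$ for larger $\rho$. This proves both sufficient conditions. ∎

For example, any two orthonormal queries over three unit counts have $\mathrm{opt}(W)\ge3/2$, and some pair attains this value. The SVD bound gives $4/3$.

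Outside the range of Theorem 4.5, no spectral bound can improve on (5) by more than a constant factor.

**Proposition 4.6.** *For every $\lambda$ and every $n\ge s$, we have $\mathcal S(\lambda,n)\le4(\sum_i\lambda_i)^2/n$.*

*Proof.* Let $\theta=\sum_i\lambda_i/n$, and choose disjoint, possibly empty, groups of sizes $n_i=\lfloor\lambda_i/\theta\rfloor$. Let $L$ contain all unit counts and all group sums, each with weight $1/2$. Then $\Delta(L)\le1$, and $\mu_i=(1+n_i)/4\ge\lambda_i/(4\theta)$ for $i\le s$. Apply the converse part of Lemma 3.1. ∎

## 5. Comparison with Noise on Data

We now consider workloads of full column rank, so that $s=n$. Section 5.1 determines for which spectra LRM can improve on NOD. Section 5.2 determines how large the improvement can be.

### 5.1 A Sharp Threshold

**Theorem 5.1 (Optimality of NOD).** *Let $s=n$ and $\kappa=\lambda_1/\lambda_n$.*

*(i) If $\kappa\le1+\sqrt2$, then $\mathrm{opt}(W)=\|W\|_F^2$ for every workload with spectrum $\lambda$.*

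*(ii) If $\kappa<1+\sqrt2$, every optimal $L$ is the identity, up to zero rows and the order and signs of its rows.*

*(iii) If $\kappa>1+\sqrt2$, some workload with spectrum $\lambda$ has $\mathrm{opt}(W)<\|W\|_F^2$.*

*Proof.* (i) The only apportionment is $n_1=\dots=n_n=1$. Theorem 4.5 therefore gives $\mathrm{opt}(W)\ge\sum_i\lambda_i^2$, which NOD attains.

(ii) Choose $\theta$ with $\lambda_1/\sqrt2<\theta<\lambda_n/c$. The right side of (5) is then $\|W\|_F^2$, so an optimal $L$ gives equality in each use of Lemma 4.3. Hence $\mu_1=\dots=\mu_n=1$, and the columns of $L$ are orthonormal. A unit vector with $\mathcal L_1$ norm at most 1 is a signed coordinate vector.

(iii) For small $t>0$, take
$$L=\begin{pmatrix}1&t\\0&1-t\end{pmatrix}\oplus I_{n-2}.$$
Then $\Delta(L)=1$, and
$$\mu_1=1+(\sqrt2-1)t+O(t^2),\qquad\mu_n=1-(\sqrt2+1)t+O(t^2).$$
The other eigenvalues equal 1. Lemma 3.1 gives a workload with spectrum $\lambda$ and a decomposition of scale
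$$\|W\|_F^2-t\bigl((\sqrt2-1)\lambda_1^2-(\sqrt2+1)\lambda_n^2\bigr)+O(t^2).$$
The coefficient of $t$ is negative when $\kappa>1+\sqrt2$. ∎

Part (iii) also shows that Theorem 4.5 fails if $c$ is replaced by any smaller constant in the definition of $n^*$.

### 5.2 The Largest Possible Gain

Let $\Gamma(\kappa)$ be the supremum of $\|W\|_F^2/\mathrm{opt}(W)$ over workloads of any size that have full column rank and $\kappa(W)\le\kappa$. By Theorem 5.1, $\Gamma(\kappa)=1$ exactly when $\kappa\le1+\sqrt2$.

The SVD bound and the Pólya–Szegő inequality give $\Gamma(\kappa)\le(\kappa+1)^2/(4\kappa)$. For large $\kappa$, the true value is half of this.

**Theorem 5.2 (Gain of LRM over NOD).** *As $\kappa\to\infty$,*
$$\frac\kappa8\le\Gamma(\kappa)\le\bigl(1+O(\kappa^{-1/5})\bigr)\frac\kappa8 .$$

*Proof.* For the lower bound, take $n=\lceil\kappa\rceil$ and $\lambda=(\kappa,1,\dots,1)$. Let $L$ contain all unit counts and their total, each with weight $1/2$. Lemma 3.1 gives a workload with $\|W\|_F^2\ge\kappa^2$ and a decomposition of scale
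$$\frac{4\kappa^2}{n+1}+4(n-1)\le8\kappa .$$

For the upper bound, let $\kappa>8$ and scale $W$ so that $1\le\lambda_i\le\kappa$. Put
$$\eta=\kappa^{-1/5},\qquad\omega=\Bigl(\frac{1-8/\kappa}{(1+8\eta)(1+2\eta)^4}\Bigr)^{1/2},\qquad\alpha=\frac{8\omega}\kappa .$$
Since $\omega=1-O(\eta)$, it suffices by Lemma 3.1 to show that every feasible $L$ satisfies
$$\sum_{i\le n}\lambda_i^2(1/\mu_i-\alpha)\ge0 .$$

Let $k$ be the number of eigenvalues above $1/\alpha$. We may assume $k\ge1$. Put
$$S=\sum_{i\le k}\mu_i,\qquad T=\sum_{i\le n}1/\mu_i .$$
Because $\sum_i\mu_i\le n$, we have $T\ge n$ and $k\le\alpha n\le\alpha T$. Only the first $k$ terms of the sum in question are negative, so
$$\sum_{i\le n}\lambda_i^2\Bigl(\frac1{\mu_i}-\alpha\Bigr)\ge T-\alpha n+\kappa^2\sum_{i\le k}\Bigl(\frac1{\mu_i}-\alpha\Bigr)\ge(1-\alpha)T+\frac{\kappa^2k^2}S-\alpha\kappa^2k. \tag{6}$$

We now compare $T$ with $S$. Let $P$ project onto the top $k$ eigenvectors of $LL^T$, so that $S=\sum_j\|P\ell_j\|_2^2$. Call row $i$ *heavy* if $P_{ii}>\eta^2$. There are at most $k/\eta^2$ heavy rows.

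Let $L'$ be $L$ with its heavy rows set to zero, and let $u_j$ be the $\mathcal L_1$ norm of column $j$ of $L'$. The triangle inequality gives $\|P\ell_j\|_2\le1-u_j+\eta$. Hence
$$(u_j+\eta)\,\|P\ell_j\|_2\le(1+2\eta)^2/4. \tag{7}$$

The matrix $L^TL-L'^TL'$ has rank at most $k/\eta^2$, and $t\mapsto1/(t+\eta^2)$ is decreasing on $[0,\infty)$ with values in $(0,\eta^{-2}]$. Using interlacing, and then $(M^{-1})_{jj}\ge1/M_{jj}$ for positive definite $M$, we obtain
$$T\ge\operatorname{tr}(L'^TL'+\eta^2I)^{-1}-\frac k{\eta^4}\ge\sum_j\frac1{(u_j+\eta)^2}-8\eta T .$$
With (7), this gives $(1+8\eta)T\ge16S/(1+2\eta)^4$. Therefore $(1-\alpha)T\ge16\omega^2S$, and the right side of (6) is at least
$$16\omega^2S+\frac{\kappa^2k^2}S-8\omega\kappa k=\frac{(4\omega S-\kappa k)^2}{S}\ge0.\qquad∎$$

In particular, let $\kappa$ be an integer, $n=\kappa+1$, and $\lambda=(\kappa,1,\dots,1)$. The SVD bound is below $4\kappa$, whereas every workload with this spectrum has $\mathrm{opt}(W)\ge(8-o(1))\kappa$. So the constant 4 in Proposition 4.6 cannot be lowered below 2.

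## 6. Local Minima on the Histogram Workload

The calculation in Theorem 5.1(iii) finds the constant $1+\sqrt2$ by perturbing the identity. A global argument was needed for part (i), because local optimality in Program (1) does not imply global optimality, even for $W=I$.

Our example uses the incidence matrix of a projective space. Feldman et al. [2022] use this structure for a different purpose, namely frequency estimation under local privacy.

**Theorem 6.1.** *Let $n=(3^p-1)/2$ for an integer $p\ge3$, and let $W=I_n$, so that $\mathrm{opt}(W)=n$. For every $r\ge n$, Program (1) has a strict local minimum with*
$$\Phi(B)=1+\frac{(n-1)^3}{2n+1}>\Bigl(\frac n2-2\Bigr)\mathrm{opt}(W).$$

*Proof.* Let $N$ be the $n\times n$ hyperplane–point incidence matrix of the projective space of $\mathbb F_3^p$. Its row and column sums are $k=(n-1)/3$. With $P=\mathbf 1\mathbf 1^T/n$,
$$N^TN=3^{p-2}(I-P)+k^2P .$$
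Let $L_0=N/k$, padded with $r-n$ zero rows, and let $b=k^2/3^{p-2}>1$. Then $(L_0^TL_0)^{-1}=b(I-P)+P$.

Every feasible pair satisfies $\Phi(B)=f(L)+\|B-L^\dagger\|_F^2$, where $f(L)=\operatorname{tr}(L^TL)^{-1}$. The value $f(L_0)=1+(n-1)b$ is the one in the statement. It therefore suffices to show that $L_0$ is a strict local minimum of $f$ subject to $\Delta(L)\le1$.

*First-order term.* We have $-\frac12\nabla f(L_0)=L_0(L_0^TL_0)^{-2}$. Put $w'=(b^2-1)/n$ and $w=b^2/k-w'$. The entries of this matrix equal $w$ on the support of $L_0$, and have absolute value at most $w'$ elsewhere. Since $n>2k$, we have $w>w'$. For feasible $L=L_0+X$, it follows that
$$\tfrac12\langle\nabla f(L_0),X\rangle\ge w\sum_j(1-\|\ell_j\|_1)+(w-w')\sum_{(L_0)_{ij}=0}|X_{ij}|\ge0. \tag{8}$$

Suppose that feasible points $L\ne L_0$ with $f(L)\le f(L_0)$ converge to $L_0$. Along this sequence, Taylor's theorem shows that the left side of (8) is $O(\|X\|_F^2)$. Pass to a subsequence on which $X/\|X\|_F$ converges, and call the limit $Y$. By (8), $Y$ is supported on the support of $L_0$ and has zero column sums. Moreover, the second-order Taylor term $Q(Y)$ of $f$ is at most zero. We show that this is impossible.

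*Second-order term.* Discard the zero rows and write $Y=L_0E$. Then $E=(b/k)N^TY\ne0$ and $\mathbf 1^TE=0$. Expanding $f(L_0(I+tE))$ in $t$ gives
$$Q(Y)=b\bigl(\|E\|_F^2+2\operatorname{tr}E^2\bigr)-(b-1)\|E\mathbf 1\|_2^2/n .$$

The entry $E_{uv}$ is $b/k$ times the sum of column $v$ of $Y$ over the hyperplanes that contain both $u$ and $v$. Hence $E_{vv}=0$. For $u\ne v$, the entry depends only on $v$ and the line $\Lambda$ through $u$ and $v$. Denote it by $e(\Lambda,v)$, and put
$$R=\sum_\Lambda\sum_{v\in\Lambda}e(\Lambda,v)^2,\qquad S_\Lambda=\sum_{v\in\Lambda}e(\Lambda,v).$$
Each line has four points, so $\|E\|_F^2=3R$ and $\operatorname{tr}E^2=\sum_\Lambda S_\Lambda^2-R$.

The zero column sums give $\sum_{\Lambda\ni u}e(\Lambda,u)=0$, and hence $(E\mathbf 1)_u=\sum_{\Lambda\ni u}S_\Lambda$. Each point lies on $k$ lines, so the Cauchy–Schwarz inequality gives $\|E\mathbf 1\|_2^2\le4k\sum_\Lambda S_\Lambda^2$. Since $k<n/3$,
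$$Q(Y)\ge b\Bigl(R+\tfrac23\sum_\Lambda S_\Lambda^2\Bigr)>0,$$
a contradiction. ∎

## 7. Conclusions and Future Work

This paper strengthens the SVD bound for exact workload decompositions under Laplace noise. When $n\ge n^*(\lambda)$, the new bound equals an integer apportionment value, and no bound in terms of $n$ and the singular values can be larger. For full column rank, LRM gains nothing over NOD up to condition number $1+\sqrt2$, and its largest gain grows like $\kappa/8$.

Two questions remain open. The first is the exact value of $\mathcal S(\lambda,n)$ when $n<n^*(\lambda)$; we know only that the supremum of its ratio to the SVD bound lies between 2 and 4. The second is whether the threshold $1+\sqrt2$ survives when the noisy intermediate answers may be combined nonlinearly.
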